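# Short Proofs for Root Optimization of a Polynomial Family with One Affine Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the monic polynomials of a given degree, real or complex, whose coefficients satisfy one nontrivial affine equation. Blondel, Gürbüzbalaban, Megretski and Overton, building on work of Chen, minimized the root radius and the root abscissa over such a family. Whenever the minimum is attained, some minimizer has at most two distinct roots in the real case and one in the complex case. We give short, self-contained proofs of this result, including the formulas for the optimal values, the criterion for attainment and the approximate minimizers. The real case follows from expansions with nonnegative coefficients. The complex case follows from an induction, adapted from Laguerre and Hörmander, whose step is a sum of squares identity.

## I. INTRODUCTION

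In many stabilization problems the design parameters enter affinely into the coefficients of a monic polynomial, and the aim is to move its roots as far as possible into a disc or a half-plane. The relevant objectives are the root radius and the root abscissa,

$$\rho(p)=\max\{|z| : p(z)=0\},\qquad \alpha(p)=\max\{\operatorname{Re}z : p(z)=0\}.$$

Neither is convex in general. Nevertheless, Blondel, Gürbüzbalaban, Megretski and Overton [BGMO12] showed that both can be minimized explicitly when the coefficients are subject to a single affine constraint.

Their result has four cases, and we prove all four in full. Beyond elementary calculus, we use only the factorization of polynomials. The table compares the arguments, using the numbering of the manuscript version of [BGMO12].

| Case | Proof in [BGMO12] | Proof here |
|---|---|---|
| Real radius (Thm. 1, Cor. 2) | Two rounds of perturbation by the implicit function theorem | One nonnegative expansion (Theorem 1) |
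| Complex radius (Thm. 6) | Five cases for quadratics, nested minimizations and an induction | One short induction (Theorem 2, Lemma 3) |
| Real abscissa (Thms. 7, 13) | Several results from Chen's thesis, a supporting hyperplane and Descartes' rule | One nonnegative expansion and one sign change (Theorems 5, 6) |
| Complex abscissa (Thm. 14) | Transfer from the disc by a Möbius map | Lemma 3 again (Theorem 7) |

The ideas have earlier sources. The two real expansions are the easy inclusions in the descriptions of the convex hulls of stability regions by Fam and Meditch [FM78] and Chen [Che79]. We show that these inclusions suffice, so the convex hulls need never be determined.

The complex cases are instances of the coincidence theorem of Grace, Walsh and Szegő [Gra02], [Wal22], [Sze22], a connection not made in [BGMO12]. Quoting that theorem would only move the difficulty elsewhere, so Lemma 3 proves what is needed. Its induction step is a form of Laguerre's theorem [Lag80], and the use of an auxiliary polynomial and the sum of its roots follows Hörmander [Hör54]. Measured against Hörmander's argument, that lemma is a streamlining and not a new method. Our contribution is the resulting short proof of the whole optimization theorem.

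Section II treats the root radius and Section III the root abscissa. Section IV works through one family, and Section V comments on several constraints.

## II. DISCRETE-TIME STABILITY

The following notation is used throughout. Let $n\ge1$, let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and fix $B_0,\dots,B_n\in\mathbb F$ with $B_1,\dots,B_n$ not all zero. On the space $\mathcal P_n$ of complex polynomials in $z$ of degree at most $n$, define the linear functional

$$L(a_0z^n+a_1z^{n-1}+\dots+a_n)=\sum_{j=0}^nB_ja_j .$$

Let $P$ be the set of monic polynomials $p$ of degree $n$ with coefficients in $\mathbb F$ and $L(p)=0$. This set is nonempty. Write

$$\rho^*=\inf_{p\in P}\rho(p),\qquad \alpha^*=\inf_{p\in P}\alpha(p).$$

The polynomial

$$h(t)=L\big((z+t)^n\big)=\sum_{j=0}^n\binom njB_jt^j$$

has degree $d=\max\{j : B_j\ne0\}\ge1$. For $\gamma\in\mathbb F$,

$$(z-\gamma)^n\in P\iff h(-\gamma)=0. \tag{1}$$

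We begin with real coefficients.

*Theorem 1:* Let $\mathbb F=\mathbb R$, and let $\Xi$ be the set of real numbers at which at least one of the polynomials

$$g_k(t)=L\big((z+t)^{n-k}(z-t)^k\big),\qquad 0\le k\le n,$$

vanishes. Then $\rho^*=\min\{|t| : t\in\Xi\}$. With $\gamma=\rho^*$, there is a $k$ for which

$$p^*(z)=(z-\gamma)^{n-k}(z+\gamma)^k$$

belongs to $P$ and is therefore a global minimizer.

*Proof:* Let $p\in P$ and $r=\rho(p)$. We claim that $\Xi$ meets $[-r,0]$. Since $g_k(0)=B_0$ for every $k$, we may assume $B_0\neq0$. Then $z^n\notin P$, so $r>0$.

Put $u=z-r$ and $v=z+r$. For any $c\in\mathbb C$,

$$\begin{aligned}
2r\,(z-c)&=(r+c)\,u+(r-c)\,v,\\
4r^2(z-c)(z-\bar c)&=|r+c|^2u^2+2(r^2-|c|^2)\,uv+|r-c|^2v^2 .
\end{aligned}$$

Apply the first identity to each real root of $p$ and the second to each conjugate pair. The coefficients on the right are nonnegative because $|c|\le r$. Multiplying gives $p=\sum_k\lambda_ku^{n-k}v^k$ with $\lambda_k\ge0$, not all zero. Hence

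$$0=L(p)=\sum_{k=0}^n\lambda_k\,g_k(-r).$$

So some $g_k(-r)$ is zero or has the sign opposite to that of $g_k(0)=B_0$. The claim follows from the intermediate value theorem.

Thus $\Xi$ is nonempty. It is closed, and it is symmetric about $0$ because $g_k(-t)=g_{n-k}(t)$. Let $-\gamma\le0$ be an element of smallest magnitude. By the claim, $\gamma\le\rho(p)$ for every $p\in P$. If $k$ is chosen with $g_k(-\gamma)=0$, then $p^*\in P$ and $\rho(p^*)=\gamma$. ■

With complex coefficients, one distinct root is enough.

*Theorem 2:* Let $\mathbb F=\mathbb C$, and let $-\gamma$ be a root of $h$ of smallest modulus. Then $\rho^*=|\gamma|$, and $(z-\gamma)^n\in P$ is a global minimizer.

The proof rests on the following case of the coincidence theorem. We include half-planes for use in Section III.

*Lemma 3:* Let $D$ be a disc $\{|z|<r\}$ or a half-plane $\{\operatorname{Re}z<r\}$, and let $\Lambda$ be any linear functional on $\mathcal P_n$. Suppose that $\Lambda(p)=0$ for a monic polynomial $p$ of degree $n$ with all its roots in $D$. Then $\Lambda((z-\gamma)^n)=0$ for some $\gamma\in D$.

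*Proof:* We use induction on $n$, the case $n=1$ being trivial. Let $b$ be a root of $p$. The inductive hypothesis, applied to $p/(z-b)$ and the functional $q\mapsto\Lambda((z-b)q)$, gives $a\in D$ with

$$\Lambda\big((z-a)^{n-1}(z-b)\big)=0. \tag{2}$$

If $\Lambda((z-a)^n)=0$, take $\gamma=a$. Otherwise

$$f(s)=\Lambda\Big(\big(s(z-a)+(z-b)\big)^n\Big)$$

has degree $n$ in $s$. By (2) it has no term in $s^{n-1}$, so its roots $s_1,\dots,s_n$ sum to zero.

Put $x_j=s_ja+b$, $y_j=s_j+1$ and $S=\sum_j|s_j|^2$. Since $\sum_j s_j=0$, all cross terms cancel in

$$\sum_j|y_j|^2=S+n,\qquad \sum_j|x_j|^2=S|a|^2+n|b|^2,\qquad \sum_jx_j\bar y_j=Sa+nb.$$

As $a,b\in D$, we obtain, for the disc and the half-plane respectively,

$$\sum_j|x_j|^2<r^2\sum_j|y_j|^2,\qquad \sum_j\operatorname{Re}(x_j\bar y_j)<r\sum_j|y_j|^2. \tag{3}$$

The relevant strict inequality must hold for some single index $j$. This forces $y_j\neq0$ and $\gamma:=x_j/y_j\in D$. Finally, $0=f(s_j)=y_j^{\,n}\,\Lambda((z-\gamma)^n)$. ■

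*Proof of Theorem 2:* By (1), $(z-\gamma)^n\in P$. If some $p\in P$ had $\rho(p)<|\gamma|$, then Lemma 3 with $\Lambda=L$ and $D=\{|z|<|\gamma|\}$ would give a root of $h$ of modulus less than $|\gamma|$. ■

*Remark 4:* The textbook route to the coincidence theorem passes through polar derivatives and the Möbius geometry of circular regions [Mar66]. A vanishing top coefficient, which here means $B_n=0$, then requires extra care; see [COSW04, Theorem 2.12]. Another proof shows that symmetrization preserves multivariate stability [BB09]. None of this is needed above. In particular, a drop in the degree of $h$ produces roots $s_j=-1$, and these are never selected by (3).

## III. CONTINUOUS-TIME STABILITY

For real coefficients, the infimum of the abscissa need not be attained. When $\mathbb F=\mathbb R$, define

$$\beta^*=\min\{\beta\in\mathbb R : h^{(i)}(-\beta)=0\text{ for some }i\in\{0,\dots,d-1\}\}.$$

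The set on the right is finite, and it is nonempty because $h^{(d-1)}$ has degree one.

*Theorem 5:* Let $\mathbb F=\mathbb R$. Then $\alpha^*=\beta^*$. The infimum is attained if and only if $h(-\beta^*)=0$, and in that case $(z-\beta^*)^n\in P$ is a global minimizer.

*Theorem 6:* Let $\mathbb F=\mathbb R$ and suppose $h(-\beta^*)\ne0$. Let $\ell\in\{1,\dots,d-1\}$ be the least index with $h^{(\ell)}(-\beta^*)=0$. Put $m=\ell$ if this root of $h^{(\ell)}$ has odd multiplicity, and $m=\ell+1$ otherwise. Then $m<n$, and for every sufficiently small $\epsilon>0$ there is a real $M_\epsilon<\beta^*+\epsilon$ such that

$$p_\epsilon(z)=(z-M_\epsilon)^m\big(z-(\beta^*+\epsilon)\big)^{n-m}\in P.$$

Moreover, $M_\epsilon\to-\infty$ as $\epsilon\downarrow0$.

The formula $\alpha^*=\beta^*$ and the sufficiency of $h(-\beta^*)=0$ are due to Chen [Che79], whose formula is quoted in [BGMO12]. The rest is due to [BGMO12]. Proving the two theorems together gives Chen's formula at no extra cost.

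*Proof of Theorems 5 and 6:* Differentiating the definition of $h$ gives

$$h_i(t):=L\big((z+t)^{n-i}\big)=\frac{(n-i)!}{n!}\,h^{(i)}(t),\qquad 0\le i\le n.$$

Replacing $L$ by $-L$ if necessary, assume $B_d>0$, and put $\tau=-\beta^*$. The polynomials $h_0,\dots,h_d$ have positive leading coefficients and no roots in $(\tau,\infty)$, so they are positive there. The remaining $h_i$ vanish identically. In particular,

$$h_i(t)\ge0\qquad\text{for all } i \text{ and all } t\ge\tau. \tag{4}$$

Suppose that $p\in P$ has $\alpha(p)\le\beta^*$, and put $t=-\alpha(p)\ge\tau$. In the variable $w=z+t$, the polynomial $p$ is a product of real factors $w-c$ and $w^2-2(\operatorname{Re}c)w+|c|^2$ with $\operatorname{Re}c\le0$. Hence $p=w^n+\sum_{i\ge1}\lambda_iw^{n-i}$ with $\lambda_i\ge0$, and (4) gives

$$0=L(p)=h(t)+\sum_{i=1}^n\lambda_ih_i(t)\ge h(t)\ge0 .$$

Thus $h(t)=0$, which forces $t=\tau$. So every $p\in P$ has $\alpha(p)\ge\beta^*$, and equality is possible only if $h(\tau)=0$. If $h(\tau)=0$, then $(z-\beta^*)^n$ belongs to $P$ by (1) and gives equality.

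It remains to treat the case $h(\tau)>0$. By the choice of $m$, the number $\tau$ is a root of $h_m$ of odd multiplicity. Therefore $m<d\le n$, and $h_m$ is negative just to the left of $\tau$. For small $\epsilon>0$ and $t=\tau-\epsilon$, the polynomial

$$\varphi_\epsilon(K)=L\big((z+t+K)^m(z+t)^{n-m}\big)=\sum_{i=0}^m\binom mi h_i(t)K^i$$

has a positive constant term and a negative leading coefficient. It thus has a root $K_\epsilon>0$. Setting $M_\epsilon=\beta^*+\epsilon-K_\epsilon$ gives $p_\epsilon\in P$ with $\alpha(p_\epsilon)=\beta^*+\epsilon$. Hence $\alpha^*=\beta^*$ in this case too.

If $K_\epsilon$ had a finite limit $K\ge0$ along some sequence $\epsilon\downarrow0$, then (4) would give $0=\varphi_0(K)\ge h(\tau)>0$. So $K_\epsilon\to\infty$ and $M_\epsilon\to-\infty$. ■

With complex coefficients, the infimum is always attained.

*Theorem 7:* Let $\mathbb F=\mathbb C$, and let $-\gamma$ be a root of $h$ with largest real part. Then $\alpha^*=\operatorname{Re}\gamma$, and $(z-\gamma)^n\in P$ is a global minimizer.

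*Proof:* By (1), $(z-\gamma)^n\in P$. If some $p\in P$ had $\alpha(p)<\operatorname{Re}\gamma$, then Lemma 3 with $\Lambda=L$ and $D=\{\operatorname{Re}z<\operatorname{Re}\gamma\}$ would give a root of $h$ with real part greater than that of $-\gamma$. ■

## IV. EXAMPLES

**Example 1.** Take the cubics $z^3+a_1z^2+a_2z+a_3$ with $1+a_2=0$. Here

$$h(t)=g_0(t)=g_3(t)=1+3t^2,\qquad g_1(t)=g_2(t)=1-t^2 .$$

Over $\mathbb R$, the optimal radius is $1$, attained by $(z-1)^2(z+1)$. Over $\mathbb C$, the polynomials $(z\pm \mathrm i/\sqrt3)^3$ attain both the optimal radius $1/\sqrt3$ and the optimal abscissa $0$. Over $\mathbb R$, the infimal abscissa is also $0$, but it is not attained because $h(0)\ne0$. Theorem 6 gives $m=1$ and

$$p_\epsilon(z)=\Big(z+\frac{1+\epsilon^2}{2\epsilon}\Big)(z-\epsilon)^2 .$$

**Example 2.** In the same family, one step of Lemma 3 turns the real minimizer of the radius into a complex one. Take any disc with $r>1$. Equation (2) holds with $a=1$ and $b=-1$, and

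$$f(s)=(s+1)^3+3(s+1)(s-1)^2=4(s^3+1).$$

The root $s=-1$, which reflects $B_3=0$, is not selected. The roots $s=e^{\pm \mathrm i\pi/3}$ give $\gamma=(s-1)/(s+1)=\pm \mathrm i/\sqrt3$.

## V. CONCLUDING REMARKS

The proofs show where the restriction to one constraint enters. In the real case, a scalar function must vanish when it changes sign. In the complex case, a nonconstant scalar polynomial must have roots. Both facts fail for vector-valued functions, so the arguments do not carry over to several constraints.

Weaker structure is known in that setting. Eaton, Grundel, Gürbüzbalaban and Overton [EGGO17] showed that under $\kappa$ independent affine constraints, some minimizer of the radius has at most $\kappa-1$ roots of less than maximal modulus. Debus, Riener and Schabert [DRS24] bounded the number of distinct roots needed in an affine slice of the polynomials with all roots in a closed half-plane, and related such slices to the coincidence theorem.
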